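# A short proof of pattern formation by intrinsic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the pattern formation theorem of Li, Li, Liu and Hu for Laplacian dynamics actuated at a set of leaders. We keep their hypotheses: the agent graph and the leader graph are connected, a constant input can hold the pattern, the system is controllable and observable, and the observer gain exceeds an explicit bound. For every positive semi-definite solution of the Riccati equation, we prove that the centralized and the distributed closed loops converge, and we determine which initial states lead to the pattern. The main step is to apply the energy inequality to the time derivatives of a trajectory. This replaces the invariance principle and the analysis of eigenvalues and Jordan chains in the original proof. Examples computed by hand accompany the results.

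*Key words:* pattern formation; linear quadratic control; semistability; distributed observer.

## 1 Introduction

Steering a network of agents to a prescribed configuration is a basic task of cooperative control (cf. Oh et al. (2015)). One line of research obtains the configuration as a nonzero steady state of an optimal linear regulator (cf. Ludeke and Iwasaki (2024); Xu et al. (2025)). Li et al. (2025) do this for sign patterns in a Laplacian network in which only the leaders are actuated. They prove convergence of a Riccati feedback (their Theorem 1), of a distributed observer (their Theorem 2), and of the resulting distributed controller (their Theorem 3). The observer is modeled on those of Han et al. (2019) and Yang et al. (2022). Related observer-based controllers appear in Wang et al. (2019) and Kim et al. (2020).

The obstacle is that the cost is not detectable, so the closed loop has a line of equilibria. Convergence in this situation, known as semistability, is usually established through the spectrum. Li et al. (2025) use LaSalle's principle and controllability to show that the Riccati solution annihilates the equilibria. They then exclude nonzero eigenvalues in the closed right half-plane, exclude Jordan chains at zero, and expand the solution in eigenvectors. We know of no other written proof of their result. The general tools are Lyapunov criteria built on the spectral description of semistability (Hui and Liu (2014)), and the Kalman decomposition followed by the stability theorem for the observable part (cf. Trentelman et al. (2001)).

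In this paper we work with the velocity instead. The derivative of a solution of a linear system is again a solution, so it also has finite cost. One differentiation of the plant equation then shows that the velocity is square integrable and tends to zero. Since the initial velocities fill a hyperplane complementary to the equilibria, this gives both the convergence and the limit. Evaluating a Lyapunov function on the velocity is an old device (Krasovskii (1963)), and Bhat and Bernstein (2010) deduce convergence to a continuum of equilibria from integral bounds on the velocity. Our contribution is to show that this viewpoint makes the spectral analysis unnecessary for the present problem.

All three theorems of Li et al. (2025) are proved below, under the same numbers and with the same controllers and gain bound. The main saving is in Theorem 1. For Theorem 2 we keep their Lyapunov function and replace the block matrix estimate by one identity. Theorem 3 then follows by variation of constants. The argument also shows that Theorem 1 needs neither controllability nor observability if there is at least one follower and a positive semi-definite Riccati solution is given.

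Section 2 describes the model. Sections 3 and 4 treat the centralized and the distributed controller, and Section 5 contains the examples.

## 2 Problem formulation

The model and the controllers are those of Li et al. (2025). Let $\mathcal G$ be an undirected graph on $\{1,\dots,n\}$ with Laplacian $L$. Distinct vertices $i_1,\dots,i_m$ are the leaders, and any remaining vertices are followers. The leaders induce a subgraph $\mathcal G_l$ with Laplacian $L_1$. For a real constant $a$, the agents obey

$$\dot x=Ax+Bu,\qquad A=aI-L, \tag{1}$$

where the $j$th column of $B\in\mathbf R^{n\times m}$ is the $i_j$th unit vector. In particular, $B$ is injective.

**Definition 1.** For $\alpha\in\{1,-1\}^n$ and a fixed $p_0>0$, the pattern with signs $\alpha$ is
$$\mathcal S(\alpha)=\{p\alpha:\ |p|\ge p_0\}.$$

We write $\mathcal L^2$ for the square integrable vector functions on $[0,\infty)$. The proof that $x(t)$ tends to a point of $\mathcal S(\alpha)$, for suitable initial data, has two steps.

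**Step 1.** Find the limit of the closed loop under state feedback.

**Step 2.** Show that the observers add only an integrable input to that closed loop.

## 3 The optimal control strategy

Each leader carries an integrator, so that $u=z$ and $\dot z=v$. The cost is $\frac12\int_0^\infty(\|v\|^2+x^TQx)\,dt$, where $Q$ is the symmetric matrix with

$$x^TQx=\sum_{\text{edges }\{i,j\}}(\alpha_ix_i-\alpha_jx_j)^2. \tag{2}$$

Thus $Q$ has the degrees on its diagonal and the entries $-\alpha_i\alpha_j$ on the edges. This is the weight of Li et al. (2025), written as a signed Laplacian (cf. Altafini (2013)).

**Assumption 1.** Any two agents are joined by a path in $\mathcal G$.

Under this assumption, (2) vanishes exactly when $\alpha_ix_i$ does not depend on $i$. Hence

$$\ker Q=\mathbf R\alpha,\qquad \mathcal S(\alpha)=\{x\in\ker Q:\ \|x\|\ge p_0\sqrt n\}. \tag{3}$$

**Assumption 2.** The equation $Ax^*+Bu^*=0$ has a solution with $x^*\in\mathcal S(\alpha)$ and $u^*\in\mathbf R^m$.

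**Assumption 3.** The pair $(L,B)$ is controllable, and the pair $(L,Q)$ is observable.

Put
$$\bar x=\begin{bmatrix}x\\ z\end{bmatrix},\quad
\psi=\begin{bmatrix}x^*\\ u^*\end{bmatrix},\quad
\bar A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad
\bar B=\begin{bmatrix}0\\ I_m\end{bmatrix},\quad
\bar Q=\begin{bmatrix}Q&0\\0&0\end{bmatrix}.$$
Throughout, $P$ is an arbitrary symmetric positive semi-definite solution of

$$\bar A^TP+P\bar A-P\bar B\bar B^TP+\bar Q=0. \tag{4}$$

The feedback $v=-\bar B^TP\bar x$ gives the closed loop

$$\dot{\bar x}=\widetilde A\bar x,\qquad \widetilde A=\bar A-\bar B\bar B^TP. \tag{5}$$

**Remark 1.** Since $\bar A^{k+1}\bar B=\begin{bmatrix}A^kB\\0\end{bmatrix}$, Assumption 3 makes $(\bar A,\bar B)$ controllable. For a controllable pair and $\bar Q\ge0$, equation (4) has a smallest positive semi-definite solution, and the corresponding feedback minimizes the cost (Trentelman et al. (2001), Chapter 10). This textbook fact shows that $P$ exists and can be chosen optimal. The convergence proofs do not use it.

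By (4), every solution of (5) satisfies
$$\frac{d}{dt}\,\bar x^TP\bar x=-\|\dot z\|^2-x^TQx.$$
As $P\ge0$, integration gives the energy inequality $\int_0^\infty(\|\dot z\|^2+x^TQx)\,dt\le\bar x(0)^TP\bar x(0)$. Since $\|Qx\|^2\le\|Q\|\,x^TQx$, we obtain

$$\dot z\in\mathcal L^2\ \text{ and }\ Qx\in\mathcal L^2\quad\text{for every solution of (5).} \tag{6}$$

We apply (6) first to derivatives of solutions and then to constant solutions.

**Lemma 1.** *Under Assumptions 1 and 3, every solution of (5) that starts in $\operatorname{im}\widetilde A$ tends to zero.*

**Proof.** The map $y\mapsto(Qy,QAy)$ is injective. Otherwise (3) would give $A\alpha\in\mathbf R\alpha$, so $\alpha$ would be an eigenvector of $L$ in $\ker Q$, contrary to observability.

Let $\bar x$ be any solution of (5). Its derivatives are solutions too, so $\dot z$, $Q\dot x$ and $Q\ddot x$ belong to $\mathcal L^2$ by (6). Differentiating $\dot x=Ax+Bz$ gives
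$$QA\dot x=Q\ddot x-QB\dot z\in\mathcal L^2.$$
An injective linear map has a left inverse, so $\dot x\in\mathcal L^2$. Thus the velocity $w=\dot{\bar x}$ of every solution is in $\mathcal L^2$.

As $w$ is itself a solution, also $\dot w\in\mathcal L^2$. Hence $\|w\|^2$ and its derivative $2w^T\dot w$ are both integrable, which forces $w(t)\to0$. Finally, $w(0)=\widetilde A\bar x(0)$ is an arbitrary point of $\operatorname{im}\widetilde A$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, $\ker\widetilde A=\mathbf R\psi$.*

**Proof.** We have $\bar A\psi=\bar Q\psi=0$. As in Li et al. (2025), multiplying (4) by $\psi^T$ and $\psi$ gives $\bar B^TP\psi=0$, so $\widetilde A\psi=0$. Conversely, a point $\bar x\in\ker\widetilde A$ is a constant solution, so $Qx=0$ by (6). Then $x=cx^*$ for some $c$, and $0=Ax+Bz=B(z-cu^*)$. Hence $\bar x=c\psi$. ∎

By Lemma 2, $\operatorname{im}\widetilde A$ is a hyperplane. By Lemma 1, it does not contain the nonzero equilibrium $\psi$. There is therefore a unique vector $\hat\psi$ with
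$$\hat\psi^T\widetilde A=0,\qquad \hat\psi^T\psi=1,$$
and $\operatorname{im}\widetilde A=\ker\hat\psi^T$. Set
$$\rho=\frac{p_0\sqrt n}{\|x^*\|},\qquad U_1=\{\zeta:\ |\hat\psi^T\zeta|>\rho\}.$$

**Theorem 1.** *Under Assumptions 1–3, every solution of (5) converges to $c\psi$, where $c=\hat\psi^T\bar x(0)$. The limit of $x(t)$ lies in $\mathcal S(\alpha)$ if and only if $|c|\ge\rho$. In particular, it does so when $\bar x(0)\in U_1$.*

**Proof.** The function $\bar x(t)-c\psi$ solves (5) and starts in $\ker\hat\psi^T=\operatorname{im}\widetilde A$. It tends to zero by Lemma 1. By (3), $cx^*\in\mathcal S(\alpha)$ exactly when $|c|\ge\rho$. ∎

The spectral lemma of Li et al. (2025) is now a consequence. Lemma 1 says that $\widetilde A$ is Hurwitz on an invariant complement of $\mathbf R\psi$. So zero is a simple eigenvalue, and the rest of the spectrum lies in the open left half-plane.

**Remark 2.** If there is a follower $i$, then Theorem 1 holds without Assumption 3, for any positive semi-definite solution of (4). That assumption served only to prove $\dot x\in\mathcal L^2$. Row $i$ of Assumption 2 gives $(A\alpha)_i=0$, so by (3) row $i$ of $A$ is a linear combination of the rows of $Q$. Hence $\dot x_i=(Ax)_i\in\mathcal L^2$ by (6). Since $Q\dot x\in\mathcal L^2$ and $y\mapsto(Qy,y_i)$ is injective, again $\dot x\in\mathcal L^2$.

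## 4 Distributed control strategy

We turn to Step 2. Leader $i_j$ measures $C_j\bar x=[x_{i_j},z_j]^T$ and maintains an estimate $\hat{\bar x}_j$ of $\bar x$. Let $\bar B_j$ be the $j$th column of $\bar B$, and write $k\sim j$ when $i_k$ and $i_j$ are adjacent. The distributed controller is

$$\begin{aligned}
v_j&=-\bar B_j^TP\hat{\bar x}_j,\\
\dot{\hat{\bar x}}_j&=N_j\hat{\bar x}_j+F_jC_j\bar x+\chi T^{-1}\sum_{k\sim j}(\hat{\bar x}_k-\hat{\bar x}_j),
\end{aligned} \tag{7}$$

where $N_j=\widetilde A-F_jC_j$.

**Assumption 4.** Any two leaders are joined by a path in $\mathcal G_l$.

Let $C=[C_1^T,\dots,C_m^T]^T$. Under Assumption 3 the pair $(\bar A,C)$ is observable. Indeed, if $\dot{\bar x}=\bar A\bar x$ and $C\bar x\equiv0$, then $z\equiv0$, $\dot x=Ax$ and $B^Tx\equiv0$. Since $A$ is symmetric and $(A,B)$ is controllable, $x\equiv0$.

We may therefore choose $F=[F_1,\dots,F_m]$ with $m\bar A-FC$ Hurwitz. For any positive definite $W$, let $T$ be the positive definite matrix with

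$$(m\bar A-FC)^TT+T(m\bar A-FC)=-W. \tag{8}$$

Stack the errors $e_j=\hat{\bar x}_j-\bar x$ into a vector $e$, and put
$$J=\mathbf 1_m\otimes I_{n+m},\qquad \hat K=[\bar B_1\bar B_1^TP,\dots,\bar B_m\bar B_m^TP],$$
$$H=\operatorname{diag}(N_1,\dots,N_m)+J\hat K.$$
Note that $\hat KJ=\bar B\bar B^TP$. Substituting (7) into $\dot{\bar x}=\bar A\bar x+\bar Bv$, and subtracting the result from the observer equations, gives

$$\dot{\bar x}=\widetilde A\bar x-\hat Ke,\qquad \dot e=\hat We,\qquad \hat W=H-\chi L_1\otimes T^{-1}. \tag{9}$$

It remains to choose $\chi$. With $\bar T=I_m\otimes T$, define the symmetric matrices
$$\Phi=\bar TH+H^T\bar T,\qquad \Psi=\Phi+\Phi JW^{-1}J^T\Phi,$$
and take $\chi>0$ such that

$$2\chi\lambda_2(L_1)>\lambda_{\max}(\Psi). \tag{10}$$

Here $\lambda_2(L_1)$ is the second smallest eigenvalue of $L_1$, which is positive by Assumption 4. If $m=1$, there is no coupling term and (10) is omitted.

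**Remark 3.** Condition (10) is exactly the gain condition (37) of Li et al. (2025), who take $W=I$. In their notation, $K=J\hat K-I_m\otimes\bar B\bar B^TP$, the matrix $\Lambda$ is block diagonal with blocks $(\bar A-F_jC_j)^TT+T(\bar A-F_jC_j)$, and $\widetilde\Lambda=J^T\Lambda$, $\widetilde T=J^T\bar T$. Then $\Phi=\Lambda+\bar TK+K^T\bar T$, and $KJ=0$ gives $J^T\Phi=\widetilde\Lambda+\widetilde TK$. The product printed as $\widetilde T^TK$ in their (37) has incompatible dimensions, and we read it as $\widetilde TK$, as in their (40).

**Theorem 2.** *Under Assumptions 3 and 4, with gains satisfying (8) and (10), the matrix $\hat W$ is Hurwitz. Hence all errors $e_j(t)$ tend to zero exponentially.*

**Proof.** We have
$$J^T\bar THJ=T\Big(\sum_jN_j+m\bar B\bar B^TP\Big)=T(m\bar A-FC).$$
So $J^T\Phi J=-W$ by (8), and therefore $\Psi J=0$. Also $(L_1\otimes I)J=0$. If $r$ is the component of $e$ orthogonal to $\operatorname{im}J$, it follows that
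$$\begin{aligned}
\frac{d}{dt}\,e^T\bar Te&=e^T(\Phi-2\chi L_1\otimes I)e\\
&=r^T(\Psi-2\chi L_1\otimes I)r-\|W^{-1/2}J^T\Phi e\|^2.
\end{aligned}$$
For $r\ne0$ this is negative by (10), because $r^T(L_1\otimes I)r\ge\lambda_2(L_1)\|r\|^2$. For $r=0$ we have $e=J\omega$ for some $\omega$, and the expression equals $-\omega^TW\omega$. Thus the derivative is negative definite, and Lyapunov's theorem applies. ∎

The matrix $\Psi$ is a Schur complement written without coordinates. The same completion of squares is familiar from Finsler's lemma (cf. Skelton et al. (1998)).

We can now prove the main theorem. Set
$$U_2=\{(\zeta,\eta):\ |\hat\psi^T(\zeta+\hat K\hat W^{-1}\eta)|>\rho\}.$$

**Theorem 3.** *Let Assumptions 1–4 hold, and apply the controller (7) with gains satisfying (8) and (10). Then $\bar x(t)$ and all estimates $\hat{\bar x}_j(t)$ converge to the same point $c\psi$, where*
$$c=\hat\psi^T\big(\bar x(0)+\hat K\hat W^{-1}e(0)\big).$$
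*The limit of $x(t)$ lies in $\mathcal S(\alpha)$ if and only if $|c|\ge\rho$. In particular, it does so when $(\bar x(0),e(0))\in U_2$.*

**Proof.** By (9),
$$\bar x(t)=\exp(\widetilde At)\bar x(0)-\int_0^t\exp\big(\widetilde A(t-s)\big)\hat Ke(s)\,ds.$$
By Theorem 1, $\exp(\widetilde At)$ tends to $\psi\hat\psi^T$, and so it is bounded for $t\ge0$. By Theorem 2, $e$ is integrable and $\int_0^\infty e(s)\,ds=-\hat W^{-1}e(0)$. Dominated convergence gives $\bar x(t)\to c\psi$, and $\hat{\bar x}_j=\bar x+e_j$ has the same limit. The criterion for $cx^*\in\mathcal S(\alpha)$ follows from (3). ∎

## 5 Numerical examples

The following computations are exact, and $p_0=1$ in each.

First take the example of Li et al. (2025). The graph is the $3\times3$ grid numbered column by column, $a=4$, the leaders are $3,2,1,4,7,8,9$, and
$$\alpha=[1,1,1,-1,-1,-1,1,1,1]^T.$$
One finds
$$A\alpha=[2,2,2,0,0,0,2,2,2]^T,\qquad QA\alpha=[2,2,2,4,4,4,2,2,2]^T.$$
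The first vector vanishes at the followers 5 and 6, so Assumption 2 holds with $x^*=\alpha$. The second is nonzero, which is the injectivity needed in Lemma 1.

Next take two adjacent agents with $a=2$ and $\alpha=[1,-1]^T$, and let agent 1 be the only leader. Then $A\alpha=0$, so Assumption 2 holds with $x^*=\alpha$ and $u^*=0$, but Assumption 3 fails. With $\sigma=x_1+x_2$, a positive semi-definite solution of (4) is given by
$$\bar x^TP\bar x=(12+5\sqrt6)\sigma^2+2(5+2\sqrt6)\sigma z+(2+\sqrt6)z^2.$$
By Remark 2, $x(t)\to c\alpha$, where $c$ is the conserved quantity
$$\hat\psi^T\bar x=\tfrac12(x_1-x_2)-\tfrac12(5+2\sqrt6)\sigma-z.$$

Finally, make both of these agents leaders. From $x(0)=0$ and $z(0)=\alpha$, the input $v=0$ has zero cost and is the unique optimal input. It produces $x(t)=t\alpha$, which diverges. So Remark 2 does not extend to networks without followers.

## 6 Concluding remarks

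We have proved the three convergence theorems of Li et al. (2025) under their original hypotheses. The energy inequality gives decay on a hyperplane when applied to derivatives, and identifies the complementary line of equilibria when applied to constant solutions. The observer contributes an integrable input, which only moves the limit along that line.
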